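# A Lower Bound for the Distance-Constrained Matroid Median Problem with Two Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** Kamiyama introduced the distance-constrained matroid median problem, in which the open facilities must be independent in a matroid and every client must be served within a threshold. A $(\delta_1,\delta_2)$-bicriteria approximation algorithm may exceed the threshold by a factor $\delta_1$ and the optimal cost by a factor $\delta_2$. The known lower bounds, $\delta_1\ge 3$ and $\delta_2\ge 1+2/e$, concern each factor separately. We prove that the two factors conflict once the clients are divided into two classes with different thresholds: unless P = NP, every polynomial-time algorithm for this case has $(\delta_1-1)(\delta_2-1)\ge 4$. In particular, the best possible distance factor 3 forces a cost factor of at least 3, even for a partition matroid, zero location costs, and thresholds 1 and 2. This last bound is tight for instances in which any two distinct thresholds differ by a factor of at least 2. Our lower bound does not cover the case of a single threshold.

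## 1 Introduction

Center problems minimize the largest distance from a client to an open facility, and median problems minimize the sum of these distances. Both have been studied under a matroid constraint on the open facilities. For the matroid center problem, Chen, Li, Liang, and Wang [7] gave a 3-approximation algorithm, and no smaller ratio is possible unless P = NP (see [8, 22]). For the matroid median problem, the first constant ratio is due to Krishnaswamy, Kumar, Nagarajan, Sabharwal, and Saha [14]. It was lowered to 8 by Swamy [21] and to $7.081+\varepsilon$ by Krishnaswamy, Li, and Sandeep [15], while a ratio below $1+2/e$ is NP-hard to achieve (see [10, 12]).

Several papers control the two objectives at once. Alamdari and Shmoys [1] added to the $k$-median problem a threshold on the distance of every client, and obtained a $(4,8)$-bicriteria approximation algorithm. Here the first factor applies to the threshold and the second to the cost (see Section 2). Kamiyama [13] extended the problem to matroids and obtained the factors $(11,16)$. Bajpai and Chekuri [4] improved them to $(9,8)$. They also allowed each client to have its own threshold, obtained $(21,12)$ and $(36,8)$ in that setting, and conjectured that $(3,O(1))$ is possible. When the matroid is absent, Dabas, Khuller, and Maiti [9] obtained $(3,1.725)$ for arbitrary thresholds. For a cardinality constraint, Vakilian and Yalçıner [23] showed that the distance factor 3 can be combined with the approximation ratio of the matroid median problem. To our knowledge, the only lower bounds known for a general matroid are those inherited from the center and median problems. They leave open the possibility of a $(3,1+2/e+\varepsilon)$-bicriteria approximation algorithm.

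In this paper, we rule out this possibility as soon as there are two threshold values. We prove that, unless P = NP, a distance factor $\delta_1\ge3$ forces a cost factor

$$\delta_2\ \ge\ 1+\frac{4}{\delta_1-1}$$

(Theorem 1). This is larger than $1+2/e$ whenever $\delta_1<1+2e\approx6.44$, and it shows that the constant in the conjecture of [4] is at least 3. A small example gives the same bound, with no complexity assumption, relative to the linear programming relaxation used in [4, 13] (Theorem 2). Finally, we show that the bound at $\delta_1=3$ is tight on a class containing our hard instances, namely when distinct thresholds differ by a factor of at least 2 (Theorem 3).

## 2 Preliminaries

### 2.1 Notation and facts on matroids

We write $\mathbb{Q}_+$ for the non-negative rationals and $[t]^+$ for $\max\{t,0\}$. If $x$ is a real-valued function and $X$ is a finite subset of its domain, then $x(X):=\sum_{u\in X}x(u)$.

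We use standard matroid terminology [18]. The closure of a set $X$ is denoted by $\mathrm{cl}(X)$. An independent subset of $\mathrm{cl}(X)$ has at most $|X|$ elements. If $X$ is independent and $X\cup\{v\}$ is not, then $X\cup\{v\}$ contains a unique circuit $K$, and a subset $Z$ of $X$ satisfies $v\in\mathrm{cl}(Z)$ exactly when $K\setminus\{v\}\subseteq Z$. In a *unit partition matroid*, the ground set is divided into parts, and a set is independent if it has at most one element in each part.

### 2.2 Problem formulation

An instance consists of a set $V$ of $n$ vertices, a rational metric $d$ on $V$, location costs $f\colon V\to\mathbb{Q}_+$, demands $\omega\colon V\to\mathbb{Q}_+$, thresholds $L\colon V\to\mathbb{Q}_+\cup\{\infty\}$, and a matroid $\mathbf{M}$ on $V$ with a polynomial-time independence test. Put $d(u,X):=\min_{v\in X}d(u,v)$ and $d(u,\emptyset):=\infty$.

A *solution* is a non-empty independent set $X$, and

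$$\mathrm{cost}(X):=f(X)+\sum_{u\in V}\omega(u)d(u,X).$$

It is *$\delta$-feasible* if $d(u,X)\le\delta L(u)$ for every $u\in V$. Let $\mathsf{Opt}$ be the least cost of a 1-feasible solution, or $\infty$ if there is none. A *$(\delta_1,\delta_2)$-bicriteria approximation algorithm* returns a $\delta_1$-feasible solution of cost at most $\delta_2\mathsf{Opt}$, except that it may return **null** when $\mathsf{Opt}=\infty$.

A constant function $L$ gives the problem of Kamiyama [13], and a general $L$ gives the priority matroid median problem of Bajpai and Chekuri [4]. We call an instance *separated* if $L(u)<L(v)$ implies $2L(u)\le L(v)$. For example, an instance is separated if one threshold is imposed on some vertices and the others are unconstrained.

Our main contribution is the lower bound, which is proved for separated instances. The idea is that distance constraints on disjoint balls act as a second matroid. Swamy [21] showed that the median problem under two arbitrary matroids has no finite approximation ratio. That result does not apply here, since our second matroid is tied to the metric and the constraints may be relaxed. We let the constrained vertices lie close to the facilities and the vertices with demand lie farther away. The relaxed constraints then still force the useful open facilities to form a path in a digraph, and the cost measures how much this path covers.

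## 3 Covering a Set by a Path

A *labeled digraph* $G$ consists of an acyclic digraph $(N,A)$, distinct nodes $s,t$, a non-empty finite set $U$, and a label $C(e)\subseteq U$ for each arc $e$. Parallel arcs are allowed, and every node must lie on an $s$–$t$ path. We identify a path $P$ with its arc set, and put $C(P):=\bigcup_{e\in P}C(e)$. Define

$$\mathrm{val}(G):=\max\{\,|C(P)|/|U| : P\text{ is an }s\text{–}t\text{ path}\,\}.$$

Hardness of this kind of problem is known. Chekuri, Rohwedder, Singer, Vondrák, and Zenklusen [6] derive hardness of submodular maximization over walks and over perfect matchings from the group Steiner tree problem. We need a version with full coverage in the positive case and with P ≠ NP as the only assumption, so we give a short proof. It combines a set system in the style of Lund and Yannakakis [16] with a recursive composition in the spirit of Halperin and Krauthgamer [11].

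A *label cover instance* over a finite alphabet $\Sigma$ is a bipartite graph $(Y_1,Y_2;E)$ with $E\neq\emptyset$, together with a map $\pi_{yy'}\colon\Sigma\to\Sigma$ for each edge $yy'$, where $y\in Y_1$ and $y'\in Y_2$. Put $Y:=Y_1\cup Y_2$. An *assignment* $\sigma\colon Y\to\Sigma$ *satisfies* $yy'$ if $\pi_{yy'}(\sigma(y))=\sigma(y')$.

**Lemma 1 ([3, 20])** *For every $\eta>0$, there is an alphabet $\Sigma$ for which it is NP-hard to distinguish the following cases.*

(Yes) *Some assignment satisfies every edge.*

(No) *Every assignment satisfies at most $\eta|E|$ edges.*

Fix a positive integer $T$, and take an instance from Lemma 1 with $\eta:=1/(2T^2)$. Put $\gamma:=2^{-2T-1}$ and $W:=E\times\{0,1\}^\Sigma$. For $c\in\Sigma$, define

$$\begin{aligned}
W(y,c)&:=\{(yy',x)\in W : y'\in Y_2,\ x(\pi_{yy'}(c))=0\} &&(y\in Y_1),\\
W(y',c)&:=\{(yy',x)\in W : y\in Y_1,\ x(c)=1\} &&(y'\in Y_2).
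\end{aligned}$$

Let $\mu$ denote the uniform probability measure on $W$ and on its powers. For $y\in Y$, we have $\mu(W(y,c))=\deg(y)/(2|E|)$. Hence every assignment $\sigma$ satisfies

$$\sum_{y\in Y}\mu(W(y,\sigma(y)))=1.\tag{1}$$

**Lemma 2** *In the case* (Yes)*, there is an assignment $\sigma$ such that the sets $W(y,\sigma(y))$ cover $W$. In the case* (No)*, for any assignments $\sigma_1,\dots,\sigma_m$ with $m\le T$, the union of all the sets $W(y,\sigma_i(y))$ has measure at most $1-\gamma$.*

*Proof* If $\sigma$ satisfies $yy'$, then $(yy',x)$ lies in $W(y,\sigma(y))$ or in $W(y',\sigma(y'))$, according as $x(\sigma(y'))$ is 0 or 1. This proves the first statement.

In the case (No), call $yy'$ *matched* if $\pi_{yy'}(\sigma_i(y))=\sigma_j(y')$ for some $i,j$. Using $\sigma_i$ on $Y_1$ and $\sigma_j$ on $Y_2$ gives an assignment, so at most $m^2\eta|E|\le|E|/2$ edges are matched. For any other edge $yy'$, the sets $\{\pi_{yy'}(\sigma_i(y)) : i\le m\}$ and $\{\sigma_j(y') : j\le m\}$ are disjoint. At least a $2^{-2T}$ fraction of the vectors $x$ equal 1 on the first set and 0 on the second. For these vectors, $(yy',x)$ is not covered. □

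Write $Y=\{y_1,\dots,y_k\}$. We define labeled digraphs $G_0,G_1,\dots$, where the labels of $G_h$ are subsets of $W^h$.

- $G_0$ is a single arc, labeled with the one-point set $W^0$.
- For $h\ge1$, take nodes $s=p_0,p_1,\dots,p_k=t$. For each $i\in\{1,\dots,k\}$ and each $c\in\Sigma$, insert a copy of $G_{h-1}$ from $p_{i-1}$ to $p_i$. In this copy, replace each label $C(e)$ by $W(y_i,c)\times C(e)$.

For $h\geq 1$, an $s$–$t$ path $P$ of $G_h$ amounts to an assignment $\sigma$ together with an $s$–$t$ path $P_y$ of $G_{h-1}$ for each $y\in Y$. Moreover,

$$C(P)=\bigcup_{y\in Y}W(y,\sigma(y))\times C(P_y).\tag{2}$$

**Lemma 3** *In the case* (Yes)*, $\mathrm{val}(G_h)=1$. In the case* (No)*, any $m\ge1$ paths $P^1,\dots,P^m$ from $s$ to $t$ in $G_h$, not necessarily distinct, satisfy*

$$\mu\big(C(P^1)\cup\dots\cup C(P^m)\big)\le(1-\gamma)^h+\frac mT.$$

*Proof* We use induction on $h$. The first statement follows from (2) and Lemma 2. The second is trivial if $h=0$ or $m>T$, so assume that $h\ge1$ and $m\le T$.

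Let $\sigma_i$ be the assignment of $P^i$. For $w\in W$, let $\nu(w)$ be the number of pairs $(i,y)$ with $w\in W(y,\sigma_i(y))$. By (1), the average of $\nu$ is $m$. By Lemma 2, $\nu$ is positive on a set of measure at most $1-\gamma$.

By (2), the covered points with first coordinate $w$ correspond to the points of $W^{h-1}$ covered by $\nu(w)$ paths of $G_{h-1}$. This set is empty if $\nu(w)=0$. Otherwise, its measure is at most $(1-\gamma)^{h-1}+\nu(w)/T$ by induction. Averaging over $w$ gives the claim. □

**Lemma 4** *For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish labeled digraphs with $\mathrm{val}(G)=1$ from those with $\mathrm{val}(G)\le\varepsilon$.*

*Proof* Choose $T\ge2/\varepsilon$, and then $h$ with $(1-\gamma)^h\le\varepsilon/2$. The digraph $G_h$ has $(k|\Sigma|)^h$ arcs and $|W|^h$ points. Since $h$ and $\Sigma$ depend only on $\varepsilon$, it can be built in polynomial time. Now apply Lemma 3 with $m=1$. □

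## 4 Lower Bound

In this section, we turn a labeled digraph into an instance of our problem. Informally, each node can open either one outgoing arc or an idle facility. A guard at the node requires an incoming arc or the idle facility to be open. Thus an arc can be opened only if some arc before it is open.

### 4.1 Construction of the instance

Let $G$ be a labeled digraph, let $a>1$ be rational, and let $\Lambda\ge\max\{a,2\}$ be rational or $\infty$. Put $N':=N\setminus\{s\}$. The instance $I(G,a,\Lambda)$ has the following vertices.

- The *sites*: the arcs in $A$, and a new vertex $z_p$ for each $p\in N'$.
- The *guards*: a new vertex $g_p$ for each $p\in N'$.
- The points of $U$.
- One further vertex $\star$.

For $p\in N'$, let $\mathsf{In}(p)$ consist of $z_p$ and the arcs entering $p$, and let $\mathsf{Out}(p)$ consist of $z_p$ and the arcs leaving $p$. Let $\mathsf{Out}(s)$ consist of the arcs leaving $s$. Each of the families $\{\mathsf{In}(p)\}_{p\in N'}$ and $\{\mathsf{Out}(p)\}_{p\in N}$ partitions the sites.

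Define $\mathbf{M}$ as the unit partition matroid whose parts are the sets $\mathsf{Out}(p)$ and the set of all non-sites. As in [22], the vertex $\star$ serves only to use up the last part.

Let $H$ be the undirected graph on these vertices with the following edges.

- An edge of length 1 joins $g_p$ to each site in $\mathsf{In}(p)$.
- An edge of length $a$ joins each arc $e$ to each point of $C(e)$.

Define $d(u,v)$ as the minimum of $2a+1$ and the distance between $u$ and $v$ in $H$. This is a metric, and $\star$ is at distance $2a+1$ from every other vertex.

All location costs are 0. The demand is 1 on $U$ and 0 elsewhere. The threshold is 1 for the guards and for $\star$, and $\Lambda$ for all other vertices.

**Lemma 5** *Let $v$ be a site.*

(a) *For $p\in N'$, we have $d(g_p,v)=1$ if $v\in\mathsf{In}(p)$, and $d(g_p,v)=2a+1$ otherwise.*

(b) *For $u\in U$, we have $d(u,v)=a$ if $v$ is an arc with $u\in C(v)$, and $d(u,v)\ge a+2$ otherwise.*

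*Proof* The graph $H$ is bipartite with the sites on one side, and each site is adjacent to exactly one guard. So a simple path from $g_p$ to a site outside $\mathsf{In}(p)$ first visits a site, then a point of $U$, and then another site. Its length is at least $1+2a$. This proves (a).

Every edge at $u$ has length $a$, and a path from $u$ to a non-adjacent site has at least three edges. Since $a+2\le2a+1$, this proves (b). □

**Lemma 6** *If $\mathrm{val}(G)=1$, then $\mathsf{Opt}\le a|U|$.*

*Proof* Let $P$ be an $s$–$t$ path with $C(P)=U$, and put

$$X:=\{\star\}\cup P\cup\{z_p : p\in N'\text{ is not on }P\}.$$

This set is independent and meets every $\mathsf{In}(p)$. Hence each guard is within distance 1 of $X$, and each site is within distance 2. Each point of $U$ is at distance $a$ from $X$. Thus $X$ is 1-feasible and costs $a|U|$. □

**Lemma 7** *Let $X$ be a $\delta$-feasible solution, where $\delta<2a+1$. Then $X\cap A$ is contained in an $s$–$t$ path, and*

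$$\mathrm{cost}(X)\ge\big(a+2-2\,\mathrm{val}(G)\big)|U|.$$

*Proof* The constraint of $\star$ forces $\star\in X$, so all other elements of $X$ are sites. By Lemma 5(a), the constraint of $g_p$ forces $X\cap\mathsf{In}(p)\ne\emptyset$.

Suppose that an arc $e\in X$ leaves a node $p\ne s$. Independence gives $z_p\notin X$, so $X$ contains an arc entering $p$. We repeat this argument. Since the digraph is acyclic, $X$ contains a path that starts at $s$ and ends with $e$. At most one arc of $X$ leaves each node, so all these paths are initial segments of one path. Extend it to an $s$–$t$ path $P$.

By Lemma 5(b), every point of $U$ is at distance at least $a$ from $X$, and every point outside $C(P)$ is at distance at least $a+2$. The bound follows from $|C(P)|\le\mathrm{val}(G)|U|$. □

**Theorem 1** *Let $\delta_1\ge3$ and $\delta_2\ge1$ be constants such that*

$$(\delta_1-1)(\delta_2-1)<4.$$

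*Let $\Lambda$ be $\infty$, or a rational number with $\Lambda\ge2$ and $\Lambda>(\delta_1-1)/2$. Unless* P = NP*, there is no polynomial-time $(\delta_1,\delta_2)$-bicriteria approximation algorithm, even for instances with thresholds in $\{1,\Lambda\}$, a unit partition matroid, zero location costs, and demands in $\{0,1\}$.*

*Proof* The assumption says that $\delta_2<1+4/(\delta_1-1)$. Hence we can choose a rational $a$ and a number $\varepsilon\in(0,1)$ such that

$$\frac{\delta_1-1}{2}<a\le\Lambda,\qquad \delta_2a<a+2-2\varepsilon.\tag{3}$$

Then $a>1$ and $\delta_1<2a+1$. Given a labeled digraph $G$, run the assumed algorithm on $I(G,a,\Lambda)$.

If $\mathrm{val}(G)=1$, then by Lemma 6 it returns a $\delta_1$-feasible solution of cost at most $\delta_2a|U|$. If $\mathrm{val}(G)\le\varepsilon$, then by Lemma 7 and (3) no such solution exists. Thus Lemma 4 gives P = NP. □

For $\delta_1=3$, Theorem 1 applies to every $\delta_2<3$, with $\Lambda=2$ or $\Lambda=\infty$. When $\Lambda=\infty$, every $s$–$t$ path gives a 1-feasible solution, so the difficulty does not come from deciding feasibility.

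The condition $\Lambda\ge2$ is used only to serve the sites. In the formulation of [4], facilities need not be clients. There, the bound $\delta_2\ge3$ at $\delta_1=3$ already holds for the thresholds $1$ and $1+\eta$, for any fixed rational $\eta>0$.

### 4.2 Construction of a gap example

The algorithms of [4, 13] compare their output with the optimal value of the following relaxation. Here $\mathbf{P_M}$ is the convex hull of the characteristic vectors of the independent sets.

$$\begin{array}{ll}
\text{Minimize}&\displaystyle\sum_{v\in V}f(v)y(v)+\sum_{u,v\in V}\omega(u)d(u,v)x(u,v)\\
\text{subject to}&\sum_{v\in V}x(u,v)=1\quad(u\in V)\\
&0\le x(u,v)\le y(v)\quad(u,v\in V)\\
&x(u,v)=0\quad(u,v\in V,\ d(u,v)>L(u))\\
&y\in\mathbf{P_M}.
\end{array}\tag{4}$$

**Theorem 2** *Let $\delta_1,\delta_2,\Lambda$ be as in Theorem 1. There is an instance of the kind described there for which* (4) *is feasible, and every $\delta_1$-feasible solution costs more than $\delta_2$ times the optimal value of* (4).

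*Proof* Choose $a$ and $\varepsilon$ as in (3), and an integer $k\ge1/\varepsilon$. Let $G$ consist of $k$ internally disjoint $s$–$t$ paths with $k$ arcs each. Put $U:=\{u_1,\dots,u_k\}$, and label every arc of the $i$th path with $\{u_i\}$. Then $\mathrm{val}(G)=1/k\le\varepsilon$. By Lemma 7, every $\delta_1$-feasible solution of $I(G,a,\Lambda)$ costs more than $\delta_2ak$.

Set $y(e):=1/k$ for each arc $e$, $y(z_p):=1-1/k$ for each $p\notin\{s,t\}$, and $y(\star):=1$. Let $y$ be 0 elsewhere. Every part of $\mathbf{M}$ has $y$-value at most 1, so $y\in\mathbf{P_M}$. Also, $y(\mathsf{In}(p))=1$ for each $p\in N'$.

Assign $g_p$ and each site of $\mathsf{In}(p)$ to $\mathsf{In}(p)$ according to $y$. Assign $u_i$ equally to the arcs of the $i$th path, and $\star$ to itself. This is feasible for (4) and has value $ak$. □

## 5 Tightness at the Distance Factor 3

The instances of Theorem 1 are separated. In this section, we show that on separated instances the bound $\delta_2\ge3$ at $\delta_1=3$ cannot be raised.

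The algorithm uses facility radii in the manner of Mettu and Plaxton [17], whose Lagrangian analysis is due to Archer, Rajagopalan, and Shmoys [2]. The matroid is handled by raising prices in small steps, as in the auction algorithm of Bertsekas [5]. Violated thresholds are treated in increasing order, as in Plesník [19].

### 5.1 Construction of a solution $X$

Fix a separated instance. Replace every infinite threshold by one number that is at least the diameter and at least twice every finite threshold. The instance remains separated, and its 1-feasible and 3-feasible solutions do not change.

Let $F$ be the set of vertices $v$ such that $\{v\}$ is independent. Put $\mathsf{B}(w):=\{v\in F : d(w,v)\le L(w)\}$. If some $\mathsf{B}(w)$ is empty, then we return **null**. For $u\in V$, $v\in F$, and $r\in[0,\infty]$, define

$$\begin{aligned}
\psi(u)&:=\min_{w\in V}\big(d(u,w)+3L(w)\big),\\
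q(u,v,r)&:=\big[\min\{r+d(u,v),\,\psi(u)\}-3d(u,v)\big]^+,\\
Q(v,r)&:=\sum_{u\in V}\omega(u)\,q(u,v,r).
\end{aligned}$$

As a function of $r$, $Q(v,r)$ is continuous, non-decreasing, and piecewise linear, with $Q(v,0)=0$. Since $\psi(u)\le\psi(v)+d(u,v)$, it is constant for $r\ge\psi(v)$.

The algorithm maintains an independent set $X$ and a positive *bid* $b(x)$ for each $x\in X$. For $\tau>0$, put $X_\tau:=\{x\in X : b(x)\ge\tau\}$. For $v\in F$, let $\lambda(v)$ be the largest $\tau>0$ with $v\in\mathrm{cl}(X_\tau)$, or 0 if $v\notin\mathrm{cl}(X)$. Define

$$\begin{aligned}
\kappa(v)&:=3f(v)+\lambda(v),\\
\ell(v)&:=\sup\{r\ge0 : Q(v,r)\le\kappa(v)\},\\
\varphi(u)&:=\min\Big\{\psi(u),\ \min_{v\in F}\big(d(u,v)+\ell(v)\big)\Big\}.
\end{aligned}$$

We always have $Q(v,\ell(v))\le\kappa(v)$. If $\ell(v)$ is finite, then equality holds and $\ell(v)<\psi(v)$. Also, $\varphi(u)\le\varphi(u')+d(u,u')$ for all $u,u'\in V$.

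**Algorithm 1** (with a parameter $\theta>0$)

**Step 1:** Set $X:=\emptyset$.

**Step 2:** If some $v\in F$ has $\ell(v)<d(v,X)$, then select such a $v$ with the least $\ell(v)$. Set $r(v):=\ell(v)$ and $\beta(v):=0$, and go to Step 5.

**Step 3:** If some $w\in V$ has $d(w,X)>3L(w)$, then take such a $w$ with the least $L(w)$. Select $v\in\mathsf{B}(w)$ minimizing $\kappa(v)-Q(v,2L(w))$, and let $\beta(v)$ be this minimum. Set $r(v):=2L(w)$ and $w_v:=w$, and go to Step 5.

**Step 4:** Output $X$ and halt.

**Step 5:** Set $b(v):=\lambda(v)+\theta$.

**Step 6:** If $X\cup\{v\}$ contains a circuit $K$, then remove from $X$ an element of $K\setminus\{v\}$ with the least bid. In either case, add $v$ to $X$ and go to Step 2.

A selected vertex has positive distance from $X$, so it is not in $X$. If the algorithm halts, then its output is a 3-feasible solution.

**Lemma 8** *Each execution of Step 6 increases $b(X)$ by $\theta$, and no value of $\lambda$, $\kappa$, $\ell$, or $\varphi$ ever decreases. Moreover, $\lambda(O)\le b(X)$ for every independent set $O$.*

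*Proof* If $X\cup\{v\}$ is independent, then $b(v)=\theta$ and no $X_\tau$ loses an element. Otherwise, the removed element $x$ has $b(x)=\lambda(v)=b(v)-\theta$. For $\tau>b(x)$, the set $X_\tau$ loses nothing. For $\tau\le b(x)$, the new $X_\tau$ contains $K\setminus\{x\}$, so its closure contains $x$. Hence no $\mathrm{cl}(X_\tau)$ shrinks, and the first statement follows.

For $\tau>0$, the set $\{v\in O : \lambda(v)\ge\tau\}$ is an independent subset of $\mathrm{cl}(X_\tau)$, so it has at most $|X_\tau|$ elements. Integrating over $\tau$ gives the second statement. □

**Lemma 9** *When $v$ is selected, we have $r(v)\le\min\{d(v,X),\varphi(v)\}$ and $\beta(v)\ge0$. Its bid satisfies*

$$Q(v,r(v))+\beta(v)=3f(v)+b(v)-\theta.$$

*Proof* In both steps, each side of the equality is $\kappa(v)$.

Assume that $v$ is selected in Step 2. Then $r(v)=\ell(v)$ is smaller than $d(v,X)$ and $\psi(v)$. If some $v'\in F$ had $d(v,v')+\ell(v')<\ell(v)$, then we would have $\ell(v')<\ell(v)$ and $\ell(v')<d(v',X)$, contrary to the choice of $v$. Hence $r(v)\le\varphi(v)$.

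Assume that $v$ is selected in Step 3 for $w$. Then $d(v,X)>2L(w)=r(v)$. Since Step 2 did not apply, every $v'\in F$ satisfies

$$d(v,v')+\ell(v')\ge d(v,v')+d(v',X)\ge d(v,X)>r(v).$$

In particular, $\ell(v)>r(v)$, which gives $\beta(v)\ge0$. It remains to prove that $d(v,w')+3L(w')\ge r(v)$ for each $w'\in V$. This is clear if $L(w')\ge L(w)$. Otherwise, the choice of $w$ gives $d(w',X)\le3L(w')$, so the left-hand side is at least $d(v,X)$. □

### 5.2 Construction of dual values $\alpha$

Fix a moment of one of the following two kinds. Just after Step 5, put $R:=X\cup\{v\}$. In Step 4, put $R:=X$. The symbols $X,\lambda,\kappa,\ell,\varphi$ refer to this moment unless stated otherwise.

For each $x\in R$, we consider only its latest selection, and we order $R$ by the times of these selections. If $x$ precedes $x'$, then $x$ was in $X$ when $x'$ was selected. Thus Lemma 9 gives

$$r(x')\le d(x',x).\tag{5}$$

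Let $R_3$ be the set of elements of $R$ selected in Step 3. The next lemma is the only place where separation is used.

**Lemma 10** *The sets $\mathsf{B}(w_x)$, $x\in R_3$, are pairwise disjoint.*

*Proof* Let $x$ precede $x'$ in $R_3$, and put $w:=w_x$ and $w':=w_{x'}$. Suppose that $\mathsf{B}(w)$ and $\mathsf{B}(w')$ meet, so that $d(w,w')\le L(w)+L(w')$. The selection of $x'$ gives

$$3L(w')<d(w',x)\le L(w')+2L(w).$$

Hence $L(w')<L(w)$, and so $2L(w')\le L(w)$. When $x$ was selected, the choice of $w$ ensured $d(w',X)\le3L(w')$. At that time, $d(w,X)\le L(w)+4L(w')\le3L(w)$, which is a contradiction. □

For $u\in V$, define

$$\alpha(u):=\min\{d(u,R),\varphi(u)\}+\sum_{x\in R}q(u,x,r(x)).$$

We say that $u$ *pays* $x\in R$ if $q(u,x,r(x))>0$.

**Lemma 11** *Every $u\in V$ satisfies $\alpha(u)\le\varphi(u)$. If $u$ pays some element of $R$ and $x_1$ is the first such element, then*

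$$\alpha(u)\le\min\{\,r(x_1)-d(u,x_1),\ \psi(u)-2d(u,x_1)\,\}.\tag{6}$$

*Proof* The lemma is clear if $u$ pays nothing. Otherwise, let $x_1,\dots,x_m$ be the elements that it pays, in order, and put $d_i:=d(u,x_i)$. For $i\ge2$, (5) gives $r(x_i)\le d_i+d_{i-1}$, and so

$$q(u,x_i,r(x_i))\le r(x_i)-2d_i\le d_{i-1}-d_i.$$

Summing these inequalities and using $d(u,R)\le d_m$, we obtain $\alpha(u)\le d_1+q(u,x_1,r(x_1))$. This is (6). Lemmas 8 and 9 then give $\alpha(u)\le\varphi(x_1)-d_1\le\varphi(u)$. □

For $v\in F$, put $D(v):=\sum_{u\in V}\omega(u)[\alpha(u)-3d(u,v)]^+$.

**Lemma 12** *Every $v\in F$ satisfies $D(v)\le\kappa(v)$. If $x\in R_3$ and $v\in\mathsf{B}(w_x)$, then $D(v)\le\kappa(v)-\beta(x)$.*

*Proof* By Lemma 11, $\alpha(u)\le\min\{\ell(v)+d(u,v),\psi(u)\}$. Hence $D(v)\le Q(v,\ell(v))\le\kappa(v)$.

For the second statement, put $\rho:=L(w_x)$. We claim that every $u\in V$ satisfies

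$$\alpha(u)\le\max\{\,2\rho+d(u,v),\ 3d(u,v)\,\}.\tag{7}$$

Note that $d(u,x)\le2\rho+d(u,v)$. If $u$ pays nothing, then $\alpha(u)\le d(u,x)$, and (7) holds. Otherwise, let $x_1$ be the first element that $u$ pays.

- If $x_1=x$, then (6) gives $\alpha(u)\le r(x)=2\rho$.
- If $x$ precedes $x_1$, then (5) and (6) give $\alpha(u)\le d(x_1,x)-d(u,x_1)\le d(u,x)$.
- If $x_1$ precedes $x$, then $d(w_x,x_1)>3\rho$, and hence $d(u,x_1)>2\rho-d(u,v)$. Also, $\psi(u)\le d(u,w_x)+3\rho\le d(u,v)+4\rho$. Thus (6) gives $\alpha(u)<3d(u,v)$.

This proves (7). Together with $\alpha(u)\le\psi(u)$, it yields $D(v)\le Q(v,2\rho)$. When $x$ was selected, we had $\beta(x)\le\kappa(v)-Q(v,2\rho)$, and $\kappa(v)$ has not decreased since then. □

**Lemma 13** *Assume that $\mathsf{Opt}<\infty$. Then Algorithm 1 makes at most $n(3\mathsf{Opt}/\theta+n)$ selections, and its output costs at most $3\mathsf{Opt}+n\theta$.*

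*Proof* Put $\Delta:=\sum_{u\in V}\omega(u)\min\{d(u,R),\varphi(u)\}$. By Lemma 9,

$$\sum_{u\in V}\omega(u)\alpha(u)=\Delta+3f(R)+b(R)-\theta|R|-\beta(R).$$

Let $O$ be a 1-feasible solution of cost $\mathsf{Opt}$. It meets each $\mathsf{B}(w_x)$ with $x\in R_3$. Since $\beta$ is non-negative and vanishes on $R\setminus R_3$, Lemmas 10 and 12 give $D(O)\le\kappa(O)-\beta(R)$. Assigning each $u$ to a nearest element of $O$, we obtain

$$\sum_{u\in V}\omega(u)\alpha(u)\le3\sum_{u\in V}\omega(u)d(u,O)+D(O)\le3\mathsf{Opt}+\lambda(O)-\beta(R).$$

By Lemma 8, it follows that

$$\Delta+3f(R)+b(R)-b(X)\le3\mathsf{Opt}+n\theta.\tag{8}$$

Just after Step 5, (8) shows that the new bid is at most $3\mathsf{Opt}+n\theta$. Hence $b(X)\le n(3\mathsf{Opt}+n\theta)$ at all times, and Lemma 8 bounds the number of selections.

In Step 4, neither Step 2 nor Step 3 applies, so $d(u,X)\le\varphi(u)$ for every $u\in V$. Thus the left-hand side of (8) is at least $\mathrm{cost}(X)$. □

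**Theorem 3** *For every rational $\varepsilon\in(0,1]$, separated instances admit a polynomial-time $(3,3+\varepsilon)$-bicriteria approximation algorithm. Unless* P = NP*, they admit no polynomial-time $(3,3-\varepsilon)$-bicriteria approximation algorithm.*

*Proof* The second statement follows from Theorem 1.

For the first, let $c_0$ be the least positive number among the values $f(v)$ and $\omega(u)d(u,v)$, or 1 if there is none. Put $c_1:=c_0+f(V)+\omega(V)\max_{u,v}d(u,v)$. The cost of every solution is 0 or lies in $[c_0,c_1]$.

For each $\Gamma\in\{c_0,2c_0,4c_0,\dots\}$ with $\Gamma\le2c_1$, run Algorithm 1 with $\theta:=\varepsilon\Gamma/(2n)$. Abandon the run if it makes more than $n^2(6/\varepsilon+1)$ selections. Return the cheapest output, or **null** if all runs are abandoned.

This takes polynomial time. Indeed, all bids are polynomially bounded integer multiples of $\theta$, the values $\lambda(v)$ are found by independence tests, and each $\ell(v)$ is found from a piecewise linear function with $O(n)$ pieces.

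Assume that $\mathsf{Opt}<\infty$, and consider the least $\Gamma\ge\mathsf{Opt}$ in the list. By Lemma 13, its run is completed, and its output costs at most $3\mathsf{Opt}+\varepsilon\Gamma/2$. If $\mathsf{Opt}>0$, then $\Gamma\le2\mathsf{Opt}$, so this is at most $(3+\varepsilon)\mathsf{Opt}$. If $\mathsf{Opt}=0$, then the cost is at most $c_0/2$, and hence it is 0. □

## 6 Conclusion

With two threshold values, the factors of any polynomial-time bicriteria approximation algorithm satisfy $(\delta_1-1)(\delta_2-1)\ge4$ unless P = NP. On separated instances, this bound is tight at $\delta_1=3$.

Three questions remain. We do not know whether the bound is tight for any $\delta_1>3$. Theorem 3 does not settle the conjecture of Bajpai and Chekuri [4], because Lemma 10 needs separated thresholds. Finally, our reduction needs the vertices with demand to have a larger threshold than the guards, so it does not decide whether a single threshold already forces a cost factor above $1+2/e$.
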